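# A Short Proof that Contextual Representations Learn Context-Free Languages with the Finite Context and Finite Kernel Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Eyraud and Habrard (2010) gave a polynomial update time algorithm that uses positive data and a membership oracle to identify in the limit every context-free language, without the empty string, that has the finite context property and the finite kernel property. We give a short, self-contained proof of this theorem for the same algorithm and the same class. The algorithm revises its grammar only when one of two tests succeeds. Each of the two properties makes one test stop succeeding, and a grammar on which both tests fail forever is correct. The proof needs two lemmas. It does without the monotonicity results, the grammars with infinitely many features and the case analysis of the original.

**Keywords:** grammatical inference, context-free language, distributional learning, identification in the limit, membership queries

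## 1. Introduction

A learner that sees only sentences cannot observe the non-terminals of a grammar, but it can observe which substrings occur in which contexts. Distributional learning, which goes back to Harris (1954), builds grammars from this information. Clark and Eyraud (2007) used it to identify the substitutable context-free languages in the limit, in the sense of Gold (1967). Clark, Eyraud and Habrard (2008, 2010) reached a much larger class by allowing membership queries and introducing *Contextual Binary Feature Grammars*. We refer to their 2010 article as CEH. Its main result, Theorem 34, is that their algorithm identifies the context-free languages that have both the *finite context property* and the *finite kernel property*.

Their argument is the only proof of this theorem that we know. It studies how the hypothesis varies with a set of strings and a set of contexts, divides the possible pairs of sets into four regions, and follows the algorithm from one region to another. This takes more than a dozen lemmas and corollaries.

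Later work has developed other learners, for lattice-based grammars (Clark, 2010), context-free grammars (Yoshinaka, 2011, 2015; Kanazawa and Yoshinaka, 2023) and graph grammars (Shoudai et al., 2026). Kanazawa (2023) gives a review. These results concern different algorithms, and where the names of the two properties recur they generally denote different conditions. We borrow an order of argument that is standard in this literature, in particular in Yoshinaka's work: first show that the material from which rules are built stops changing, and only then consider incorrect rules.

Our objective is to make the proof of the CEH theorem as simple as its algorithm. We keep the ideas of two of its inductions, CEH Lemmas 20 and 25, and prove them here in the form we need. Two changes remove the rest.

1. We carry out the kernel induction in the finite grammar that the learner actually holds. No two hypotheses are ever compared, so neither monotonicity nor an infinite feature set is needed.
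2. We do not show that the learner reaches a good region. We show that it stops making updates, and deduce correctness from that fact alone.

Sections 2 and 3 give the notation and the representation. Section 4 contains the two lemmas, the algorithm, the main theorem and an example. Section 5 compares the two proofs. The representation, the two properties and the algorithm are those of CEH, but none of its results is assumed.

## 2. Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string and $\Sigma^+=\Sigma^*\setminus\{\lambda\}$. As in CEH, languages do not contain $\lambda$. Throughout, $L\subseteq\Sigma^+$ is the target language. A *context* is a pair $(l,r)\in\Sigma^*\times\Sigma^*$.

**Definition 1** *The distribution of a string $u$ is $C_L(u)=\{(l,r)\mid lur\in L\}$. For a set of contexts $F$, we write $F_L(u)=C_L(u)\cap F$.*

Thus $C_L(u)\subseteq C_L(v)$ says that replacing an occurrence of $u$ by $v$ in a word of $L$ always gives a word of $L$.

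For $X\subseteq\Sigma^+$, consider all factorisations $lur\in X$ with $u\neq\lambda$. We write $Sub(X)$ for the set of the strings $u$ and $Con(X)$ for the set of the contexts $(l,r)$ that arise in this way.

A context-free grammar is in *Chomsky normal form* if each rule has the form $N\to N_1N_2$ or $N\to a$, where $N,N_1,N_2$ are non-terminals and $a\in\Sigma$. We write $L(N)$ for the set of terminal strings derived from $N$.

## 3. Contextual Binary Feature Grammars

The learner's grammars assign a set of contexts to each string, working upwards from its letters.

**Definition 2** *A Contextual Binary Feature Grammar (CBFG) $G$ consists of a finite set of contexts $F$ containing $(\lambda,\lambda)$, together with rules of the forms $X\to a$ and $X\to YZ$, where $X,Y,Z\subseteq F$ and $a\in\Sigma$. It defines a map $f_G:\Sigma^+\to 2^F$ as follows.*

- *For a letter $a$, $f_G(a)$ is the union of the sets $X$ such that $X\to a$ is a rule.*
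- *For $|w|\geq2$, $f_G(w)$ is the union of the sets $X$ for which there are a rule $X\to YZ$ and a split $w=xy$ into non-empty strings with $Y\subseteq f_G(x)$ and $Z\subseteq f_G(y)$.*

*The language of $G$ is $L(G)=\{w\in\Sigma^+\mid(\lambda,\lambda)\in f_G(w)\}$.*

## 4. Learning Algorithm

We first describe the hypotheses. We then give one condition that prevents overgeneration and one that prevents undergeneration, and apply both to the algorithm.

### 4.1 Building a Hypothesis from Strings and Contexts

From now on, $K$ is a finite set of non-empty strings and $F$ is a finite set of contexts containing $(\lambda,\lambda)$.

**Definition 3** *The CBFG $G_0(K,L,F)$ has the contexts $F$, a rule $F_L(a)\to a$ for each letter $a\in K$, and a rule $F_L(uv)\to F_L(u)F_L(v)$ whenever $u,v,uv\in K$.*

For $G=G_0(K,L,F)$, Definition 2 gives, for a letter $a$,

$$f_G(a)=F_L(a)\ \text{ if } a\in K,\qquad f_G(a)=\emptyset\ \text{ otherwise}, \tag{1}$$

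and for $|w|\geq 2$, with $x,y$ ranging over $\Sigma^+$,

$$f_G(w)=\bigcup\,\{F_L(uv)\mid u,v,uv\in K,\ \ w=xy,\ \ F_L(u)\subseteq f_G(x),\ \ F_L(v)\subseteq f_G(y)\}. \tag{2}$$

### 4.2 Conflicts and Finite Context Property

The grammar treats $F_L(u)\subseteq F_L(v)$ as evidence that $v$ can replace $u$. The first property says that, for each $u$, finitely many contexts make this evidence conclusive.

**Definition 4** *A set of contexts $E$ is fiducial on $u$ if, for all $v\in\Sigma^*$, $E_L(u)\subseteq E_L(v)$ implies $C_L(u)\subseteq C_L(v)$. The language $L$ has the Finite Context Property (FCP) if for every string $u$ some finite set is fiducial on $u$.*

We give a name to the cases in which the evidence is misleading.

**Definition 5** *A conflict for $(K,F)$ is a triple $(u,v,c)$ with $u\in K$, $v\in\Sigma^+$, $F_L(u)\subseteq F_L(v)$ and $c\in C_L(u)\setminus C_L(v)$.*

**Lemma 6** *If $(K,F)$ has no conflict and $G=G_0(K,L,F)$, then $L(G)\subseteq L$.*

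**Proof** We show that $f_G(w)\subseteq F_L(w)$ by induction on $|w|$. The lemma then follows by considering the context $(\lambda,\lambda)$.

For letters, use (1). Let $|w|\geq2$ and $(l,r)\in f_G(w)$. By (2) and the inductive hypothesis, there are $u,v\in K$ and a split $w=xy$ such that

$$(l,r)\in F_L(uv),\qquad F_L(u)\subseteq F_L(x),\qquad F_L(v)\subseteq F_L(y).$$

As there is no conflict, $x$ can replace $u$ and $y$ can replace $v$. From $luvr\in L$ we therefore get $lxvr\in L$, and then $lxyr\in L$. Hence $(l,r)\in F_L(w)$. ■

### 4.3 Short Substrings and Finite Kernel Property

The second property says that each non-terminal has finitely many representative strings.

**Definition 7** *A context-free language $L$ has the Finite Kernel Property (FKP) if it has a grammar in Chomsky normal form, with a finite set $R(N)\subseteq L(N)$ for each non-terminal $N$, such that*

1. *$a\in R(N)$ for every rule $N\to a$;*
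2. *for every $w\in L(N)$ there is $k\in R(N)$ with $C_L(k)\subseteq C_L(w)$.*

**Lemma 8** *If $L$ has the FKP, there is a finite set $B\subseteq Sub(L)$ such that $L\subseteq L(G_0(K,L,F))$ for every $K\supseteq B$ and every $F$.*

**Proof** Take a grammar as in Definition 7 and delete the non-terminals that occur in no derivation of a word of $L$. For each remaining $N$, the set $L(N)$ is unchanged and is contained in $Sub(L)$. Let $m$ bound the lengths of the strings in the sets $R(N)$, and put

$$B=\{u\in Sub(L)\mid |u|\leq 2m\}.$$

Let $K\supseteq B$ and $G=G_0(K,L,F)$. We show by induction on $|w|$ that

$$\text{if } w\in L(N), \text{ then } F_L(k)\subseteq f_G(w) \text{ for some } k\in R(N). \tag{3}$$

If $w$ is a letter, then $w\in R(N)\subseteq K$, and $k=w$ works by (1).

Otherwise there are a rule $N\to N_1N_2$ and a split $w=xy$ with $x\in L(N_1)$ and $y\in L(N_2)$. The inductive hypothesis gives $u\in R(N_1)$ and $v\in R(N_2)$ with $F_L(u)\subseteq f_G(x)$ and $F_L(v)\subseteq f_G(y)$. Since $uv\in L(N)$ and $|uv|\leq2m$, the strings $u,v,uv$ lie in $B\subseteq K$. So (2) gives $F_L(uv)\subseteq f_G(w)$. Choose $k\in R(N)$ with $C_L(k)\subseteq C_L(uv)$. Intersecting with $F$ gives $F_L(k)\subseteq F_L(uv)$, which proves (3).

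Finally, for $w\in L$ apply (3) to the start symbol. Then $k\in L$, so $(\lambda,\lambda)\in F_L(k)\subseteq f_G(w)$. ■

### 4.4 The Algorithm and its Cost

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\ldots$ whose set of terms is $L$. In round $i$ the learner receives $w_i$, may ask an oracle whether strings of its choice belong to $L$, and outputs a grammar.

**Definition 9** *A learner identifies $L$ in the limit if, on every presentation of $L$, its outputs are equal from some round onwards to a single grammar $G$ with $L(G)=L$.*

The following is Algorithm 1 of CEH, with its second test phrased in terms of conflicts.

> **Algorithm 1**
>
> Start with $D=K=\emptyset$, $F=\{(\lambda,\lambda)\}$ and $G=G_0(K,L,F)$. In round $i=1,2,\ldots$:
>
> - Add $w_i$ to $D$.
> - **Test 1.** If $D\not\subseteq L(G)$, set $K\leftarrow Sub(D)$ and $F\leftarrow Con(D)$.
> - **Test 2.** Otherwise, if $(K,F)$ has a conflict $(u,v,c)$ with $v\in Sub(D)$ and $c\in Con(D)$, set $F\leftarrow Con(D)$.
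> - Set $G\leftarrow G_0(K,L,F)$ and output $G$.

We say that a test *succeeds* when its update is carried out. Since $D$ only grows, so do $K$ and $F$.

**Theorem 10** *Algorithm 1 produces each output in time, and with a number of membership queries, polynomial in the total length $n$ of the examples received so far.*

**Proof** There have been at most $n$ rounds. In each of them, $Sub(D)\supseteq K$ and $Con(D)\supseteq F$ have at most $n^2$ elements each. Query $lur$ for all $u\in Sub(D)$ and $(l,r)\in Con(D)$. These are at most $n^4$ strings, each of length at most $2n$. The answers determine the $O(n^4)$ rules of $G$, and they decide Test 2 by inspection of at most $n^6$ triples. For Test 1, evaluate $f_G$ on $Sub(D)$ in order of increasing length, trying each rule on each split. ■

### 4.5 Identification in the Limit Result

We can now prove Theorem 34 of CEH.

**Theorem 11** *From positive data and a membership oracle, Algorithm 1 identifies in the limit every context-free language $L\subseteq\Sigma^+$ that has the FCP and the FKP.*

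**Proof** Fix a presentation. Every word of $L$ eventually enters $D$. Hence every finite subset of $Sub(L)$ is eventually contained in $Sub(D)$, and likewise for $Con$.

*Step 1: Test 1 succeeds finitely often.* Take $B$ from Lemma 8. Once $B\subseteq Sub(D)$, a success of Test 1 makes $K\supseteq B$. From then on $L\subseteq L(G)$, so there is no further success. In particular, $K$ reaches a final value.

*Step 2: Test 2 succeeds finitely often.* For each $u$ in the final $K$, take a finite set $E^u$ fiducial on $u$. The union $E$ of the sets $E^u\cap C_L(u)$ is a finite subset of $Con(L)$. Once $K$ is final and $E\subseteq Con(D)$, a success of Test 2 makes $F\supseteq E$. From then on, for $u\in K$ and any $v$,

$$F_L(u)\subseteq F_L(v)\ \Longrightarrow\ E^u\cap C_L(u)\subseteq C_L(v)\ \Longrightarrow\ C_L(u)\subseteq C_L(v).$$

So there is no conflict, and no further success.

*Step 3: The final grammar is correct.* After some round both tests always fail, and $K$, $F$ and $G$ are constant. The failure of Test 1 gives $L\subseteq L(G)$.

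Suppose that $(u,v,c)$ is a conflict. The update that put $u$ in $K$ also put a context of $u$ in $F$. Thus $\emptyset\neq F_L(u)\subseteq F_L(v)$, and so $v\in Sub(L)$. Also $c\in C_L(u)\subseteq Con(L)$. Eventually, therefore, $v\in Sub(D)$ and $c\in Con(D)$, and Test 2 succeeds, a contradiction. Hence there is no conflict, and Lemma 6 gives $L(G)\subseteq L$. ■

### 4.6 Example

This example is not needed for the proof. It shows why we did not try to prove that $F$ becomes fiducial.

Let $L=\{a^iba^j\mid i+j\geq1\}$, and let the presentation begin with $aba$. After one round, $K=\{a,b,ab,ba,aba\}$ and $F=Con(aba)$, with

$$F_L(a)=\{(ab,\lambda),(\lambda,ba)\},\qquad F_L(b)=\{(a,\lambda),(\lambda,a),(a,a)\},$$

$$F_L(ab)=F_L(ba)=F_L(aba)=F_L(b)\cup\{(\lambda,\lambda)\}.$$

The rules $F_L(ab)\to F_L(a)F_L(b)$ and $F_L(ba)\to F_L(b)F_L(a)$ can be applied repeatedly to attach an $a$ on either side. So $L\subseteq L(G)$.

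A non-empty $v$ with $F_L(u)\subseteq F_L(v)$ lies in $a^+$ if $u=a$, in $a^*ba^*$ if $u=b$, and in $L$ for the other $u\in K$. In each case $v$ can replace $u$, so there is no conflict. The algorithm has therefore converged to a correct grammar.

Yet $F$ is not fiducial on $a$: we have $F_L(a)\subseteq F_L(\lambda)$, while $(b,\lambda)\in C_L(a)\setminus C_L(\lambda)$. CEH Lemmas 31 and 32, which say that a non-fiducial $F$ is eventually enlarged to a fiducial one, must therefore be read with $v$ restricted to $\Sigma^+$ in Definition 4. This does not affect their theorem. Our proof works under either reading.

## 5. Discussion and Conclusion

The table shows what becomes of each part of the original proof.

| Part of the proof in CEH | In the present proof |
|---|---|
| Context inclusion and soundness (Lemmas 4, 5, 20, Corollary 21) | Lemma 6 |
| Existence of a finite kernel (Lemma 25) | Lemma 8, proved directly for every $K\supseteq B$ and every $F$ |
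| Monotonicity in $F$ and in $K$ (Lemmas 13, 15, Corollary 14) | Not needed |
| Passage through an infinite feature set (Lemma 23) | Not needed |
| The four states and the moves between them (Lemmas 29–33) | Replaced by the three steps of Theorem 11, with no case distinction |

The shorter proof also isolates the role of each assumption. The FKP is used only to stop Test 1, and the FCP only to stop Test 2. Step 3 uses neither, and does not use context-freeness. So, on a presentation of any language $L\subseteq\Sigma^+$, if Algorithm 1 makes only finitely many updates then its last grammar is correct. To extend the theorem to another class, it is enough to show that the updates stop.

As in CEH, the polynomial bounds concern the cost of producing each hypothesis. We give no bound on the amount of data needed before convergence.
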